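# Sharp bounds on the value of observed factors in the estimation of large structured covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ikeda and Kubokawa improve linear shrinkage of a $p\times p$ covariance matrix by using $q$ observed factors. This article determines how far any such use of factors can go. An arbitrary estimator based on $n$ observations with factors is compared with factor-free estimators based on $n+m$ observations.

Suppose that the data are normal, $q$ is fixed, the covariance matrix has eigenvalues at most one, the factor covariance matrix is well conditioned, and Wilks' lambda is at least $e^{-\ell}$. If $p/n\to c\in(0,\infty]$ and $1\ll m\ll n$, the largest advantage in normalized mean squared error that the factors can secure is asymptotic to
$$\frac{2n}{pm}\,qc_1\log\Big(1+\frac{e^{\ell/q}-1}{c_1}\Big),\qquad c_1=\min(c,1).$$
No linearity, equivariance or sparsity is assumed. For $c<\infty$ and well-conditioned errors, the order $1/m$ persists under entropy loss when strong factors are allowed. A finite-sample upper bound is given for non-normal distributions satisfying a Hanson–Wright condition.

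*Key words and phrases:* Covariance matrix, deficiency, factor model, high dimension, lower bound, minimax risk, mutual information.

## 1 Background and outline

### 1.1 Background (1): large covariance matrices

- Estimators of $\Sigma_{11}=\mathrm{Cov}(y_i)$ that use only the $y_i$ include linear shrinkage (Ledoit and Wolf (2004)), nonlinear shrinkage (Ledoit and Péché (2011), Lin and Pan (2024)) and thresholding (Bickel and Levina (2008)). Their guarantees refer to a given class of estimators or a given structure.

### 1.2 Background (2): factor models

- Observed factors $x_i$ are used by Ledoit and Wolf (2003), Fan, Fan and Lv (2008) and Fan, Liao and Mincheva (2011).
- Ikeda and Kubokawa (2015) shrink the residual part and the factor part of the sample covariance matrix with separate weights. Equal weights give a factor-free ridge estimator, so their improvement over that estimator comes from observing $x_i$. Nonlinear shrinkage of a residual covariance matrix is studied by Karamikabir and Arashi (2026).
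- The closest earlier result known to us is that of Fan, Liao and Mincheva (2013). For pervasive factors, sparse errors and large $p$, not observing the factors leaves the convergence rate of their thresholding estimator unchanged.

### 1.3 Background (3): the value of side information

- Measuring an advantage by additional observations is the idea of deficiency (Hodges and Lehmann (1970)). Barron and Cover (1988) bound the value of side information by mutual information. For a normal mean, such a bound follows from the identity of Guo, Shamai and Verdú (2005).
- **This article.** We compare risks, rather than rates, for all estimators and all structures within the classes of Section 2.1. For normal data with $q$ fixed and $p\asymp n$, the findings are as follows.
  - Any diverging number of extra observations asymptotically replaces the factors, and no bounded number does so for every structure. The loss is squared error for bounded spectra, and entropy loss when strong factors are allowed.
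  - For bounded spectra and $1\ll m\ll n$, the advantage remaining after $m$ extra observations is found with its exact constant.

## 2 The value of the factors

### 2.1 Models and risks

- Let $(y_i,x_i)\in\mathbb R^p\times\mathbb R^q$ be i.i.d. with mean zero and a joint density. Their law is denoted by $\omega$ and their covariance blocks by $\Sigma_{jk}$. Put
$$\Sigma=\Sigma_{11},\qquad \Sigma_{11.2}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21},\qquad \Phi=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.$$
For translation-invariant estimators, $N$ normal observations with unknown means reduce to this setting with $n=N-1$.

- Under normality, $y_i=Bx_i+\epsilon_i$, where $\epsilon_i\sim N_p(0,\Sigma_{11.2})$ is independent of $x_i$. The strength of the factors is measured by minus the logarithm of Wilks' lambda,
$$\ell(\omega)=\log\frac{|\Sigma_{11}|}{|\Sigma_{11.2}|}=\log\frac{|\Sigma_{22}|}{|\Phi|}.$$

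- Fix $\ell>0$ and $\kappa>1$. Among normal laws with $\kappa^{-1}I\preceq\Sigma_{22}\preceq\kappa I$, we consider two classes.

  **(W) Weak factors.** $\Theta_W$: $\ \Sigma\preceq I$ and $\ell(\omega)\le\ell$.

  **(S) Strong factors allowed.** $\Theta_S$: $\ \kappa^{-1}I\preceq\Sigma_{11.2}\preceq I$ and $\mathrm{tr}\,\Sigma\le\kappa p$.

  They lie within Ikeda and Kubokawa's regimes $\mathrm{tr}\,\Sigma^2=O(p)$ and $\mathrm{tr}\,\Sigma^2=O(p^2)$, respectively.

- Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\varphi$ for the standard normal density in any dimension. The risks are
$$R(\omega,\delta)=p^{-1}E\|\delta-\Sigma\|^2,\qquad R^E(\omega,\delta)=p^{-1}E\,L(\delta,\Sigma),$$
where $L(D,A)=\mathrm{tr}(D^{-1}A)-\log|D^{-1}A|-p$ is the entropy loss. If $A$ and $D$ have eigenvalues in $[\underline\lambda,\overline\lambda]$, Taylor's formula for $-\log|\cdot|$ gives
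$$\frac{\|A-D\|^2}{2\overline\lambda^2}\le L(D,A)\le\frac{\|A-D\|^2}{2\underline\lambda^2}.\tag{2.1}$$

### 2.2 Estimators with and without factors

- Put $Y=(y_1,\dots,y_n)$, $X=(x_1,\dots,x_n)$ and $Y_m=(y_1,\dots,y_{n+m})$. Define
$$V_m(\Theta)=\sup_{\delta=\delta(Y,X)}\ \inf_{\delta_0=\delta_0(Y_m)}\ \sup_{\omega\in\Theta}\{R(\omega,\delta_0)-R(\omega,\delta)\},$$
where $\delta$ ranges over all estimators with finite risk. Define $V_m^E$ in the same way from $R^E$.

- Thus $V_m$ is the smallest tolerance within which every estimator using factors can be matched, simultaneously at all parameter values, by a factor-free one. In particular, every structural assumption $\Theta'\subset\Theta$ satisfies
$$\inf_{\delta(Y,X)}\sup_{\Theta'}R(\omega,\delta)\ \ge\ \inf_{\delta_0(Y_m)}\sup_{\Theta'}R(\omega,\delta_0)-V_m(\Theta).\tag{2.2}$$

### 2.3 Evaluation of the value

We use the following assumptions.

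**(A1)** $q,\ell,\kappa$ are fixed, $n\to\infty$ and $p/n\to c\in(0,\infty]$.

**(A2)** $m\to\infty$ and $m/n\to0$.

Put $c_1=\min(c,1)$ and
$$\psi=qc_1\log\Big(1+\frac{e^{\ell/q}-1}{c_1}\Big).$$
For $c\ge1$ this equals $\ell$, whatever the number of factors.

**Theorem 2.1.** *Under (A1) and (A2),*
$$V_m(\Theta_W)=\{2\psi+o(1)\}\frac{n}{pm}.$$
*Moreover, there are finite subsets of $\Theta_W$ on which the minimax risk is $o(n/(pm))$ for the data $(Y,X)$ and $\{2\psi+o(1)\}n/(pm)$ for the data $Y_m$.*

**Theorem 2.2.** *Assume (A1) with $c<\infty$. There is $C=C(q,\kappa,c)$ such that $V_m^E(\Theta_S)\le C/m$ for all large $n$ and all $m\ge1$. Under (A2), also $V_m^E(\Theta_S)\ge1/(Cm)$ for large $n$.*

**Corollary 2.3.** *Assume (A1) with $c<\infty$, and let $m=m_n\ge0$ be any sequence. Then $V_m(\Theta_W)\to0$ if and only if $m\to\infty$. The same holds for $V_m^E(\Theta_S)$.*

For non-normal data, let $\Theta_K$ be the class of laws with $\Sigma\preceq I$ such that
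$$\log E\exp\langle A,y_1y_1^T-\Sigma\rangle\le K\|A\|^2\quad\text{for symmetric }A\text{ with }\|A\|_{\rm op}\le\frac1{4K}.\tag{2.3}$$
If $y_1=\Sigma^{1/2}u$ and $u$ has independent standardized sub-Gaussian components, (2.3) holds with $K$ depending only on the sub-Gaussian constant (Rudelson and Vershynin (2013)). For normal $y_1$ it holds with $K=3/2$, because $-\frac12\log(1-2t)-t\le\frac32t^2$ for $|t|\le1/6$.

Put $J(\omega)=E\log\{p_\omega(x_1\mid y_1)/\varphi(x_1)\}$. When $x_1\sim N_q(0,I)$, this is the mutual information of $x_1$ and $y_1$. Their dependence may be nonlinear.

**Theorem 2.4.** *For all $n,m,p,q\ge1$ and every $\delta(Y,X)$, there is $\delta_0(Y_m)$ such that*
$$R(\omega,\delta_0)\le R(\omega,\delta)+\frac{8KnJ(\omega)}{pm}\qquad\text{for all }\omega\in\Theta_K.$$

## 3 Construction of factor-free estimators

### 3.1 Reduction to Bayes risks

In this section every prior $\pi$ has finite support. Let $\rho_\pi(D)$ be the Bayes risk for data $D$. Under either loss the Bayes rule is $E[\Sigma\mid D]$. Under entropy loss,
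$$p\rho_\pi(D)=E\log|E[\Sigma\mid D]|-E\log|\Sigma|.$$

**Lemma 3.1.** *Suppose that throughout $\Theta$ the matrix $\Sigma$ lies in $\mathcal A=\{A:\underline\lambda I\preceq A\preceq\overline\lambda I\}$, with $\underline\lambda>0$ in the case of entropy loss. Let $b\ge0$ satisfy $\rho_\pi(Y_m)-\rho_\pi(Y,X)\le E_\pi b(\omega)$ for every $\pi$. Then for every $\delta(Y,X)$, some $\delta_0(Y_m)$ has risk at most that of $\delta$ plus $b(\omega)$, for all $\omega\in\Theta$. In particular, for either loss,*
$$V_m(\Theta)=\sup_\pi\{\rho_\pi(Y_m)-\rho_\pi(Y,X)\}.\tag{3.1}$$

*Proof.* Discard the $\omega$ at which $b$ or the risk of $\delta$ is infinite. Consider $\mathcal A$-valued rules, parametrized by $\delta_0$ for squared loss and by $\delta_0^{-1}$ for entropy loss. They form a convex, weak\* compact subset of $L^\infty$ of Lebesgue measure.

Each risk is convex and continuous in $L^2(P_\omega)$. Since $P_\omega$ has a density, it is weak\* lower semicontinuous. The minimax theorem of Fan (1953) therefore allows us to interchange $\min_{\delta_0}$ and $\sup_\pi$ in
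$$E_\pi\{R(\omega,\delta_0)-R(\omega,\delta)-b(\omega)\}.$$
For each $\pi$ the minimum is at most zero, because the Bayes rule takes values in $\mathcal A$. This proves the first claim and "$\le$" in (3.1). Taking $\delta$ to be a Bayes rule gives "$\ge$". ∎

Write $\mathrm{MI}$ for mutual information and $h$ for differential entropy. Put
$$\mathcal I=\mathrm{MI}(X;\omega\mid Y),\qquad g=p\{\rho_\pi(Y_m)-\rho_\pi(Y,X)\},$$
where $g$ refers to squared loss. Given $\omega$, the extra observations are independent of $(Y,X)$. Hence
$$\mathrm{MI}(X;Y_m\mid Y)\le\mathcal I.\tag{3.2}$$
For any finite family $\mathcal Q$ of conditional densities $Q(X\mid Y)$, comparison with their uniform mixture gives
$$\mathcal I\le\log\#\mathcal Q+E_\pi\min_{Q\in\mathcal Q}E_\omega\log\frac{p_\omega(X\mid Y)}{Q(X\mid Y)}.\tag{3.3}$$
We also use the Donsker–Varadhan inequality $E_Pf\le \mathrm{KL}(P\|P')+\log E_{P'}e^f$.

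### 3.2 A bound without normality

The next argument combines the quadratic offset used in aggregation (Dai, Rigollet and Zhang (2012)) with a change of measure as in Russo and Zou (2016).

**Proposition 3.2.** *Every prior on $\Theta_K$ satisfies $g\le8K\mathcal I/m$.*

*Proof.* Let $T=T(Y,X)=E[\Sigma\mid Y,X]$ and $\bar T=E[T\mid Y_m]$. Given $Y_m$, draw $X'$ from the conditional law of $X$, independently of $(\omega,X)$. Put
$$D=T(Y,X')-T(Y,X),\qquad S=m^{-1}\sum_{i>n}y_iy_i^T.$$
Then $\|D\|_{\rm op}\le1$, and
$$E\langle S,D\rangle=0,\qquad E\langle\Sigma,D\rangle=-E\langle\Sigma-\bar T,T-\bar T\rangle,\qquad E\|D\|^2=2E\|T-\bar T\|^2.$$
It follows that
$$g\le E\|\Sigma-\bar T\|^2-E\|\Sigma-T\|^2=Ef,\qquad f=2\langle S-\Sigma,D\rangle-\tfrac12\|D\|^2.$$

Let $P'$ be the joint law obtained by drawing $X'$ from the law of $X$ given $Y$ alone. The divergence of the actual law from $P'$ is $\mathrm{MI}(X;Y_m\mid Y)\le\mathcal I$. Under $P'$, given $(\omega,Y,X,X')$, the extra observations are i.i.d. with their original law. Applying (2.3) with $A=D/(4K)$ to each of them gives $E_{P'}\exp\{mf/(8K)\}\le1$. The Donsker–Varadhan inequality finishes the proof. ∎

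**Proof of Theorem 2.4.** Taking the single density $\prod_i\varphi(x_i)$ in (3.3) gives $\mathcal I\le nE_\pi J$. Apply Proposition 3.2 and Lemma 3.1. ∎

### 3.3 The sharp constant under normality

For normal data Proposition 3.2 has the constant 12. To reduce it to 4 we need a lower bound on the entropy of a normal scale mixture. The proof follows the transport argument of Cordero-Erausquin (2002), with the Stein kernel $E[A\mid z]$ inserted. For related inequalities see Ledoux, Nourdin and Peccati (2015) and Serre (2018).

**Lemma 3.3.** *Let $A$ take finitely many positive definite values, and let $z\mid A\sim N_p(0,A)$. Then*
$$2h(z)\ge p\log(2\pi e)+2E\log|E[A\mid z]|-\log|EA|.$$

*Proof.* Both sides change equally under an invertible linear map, so assume $EA=I$. Let $f$ be the density of $z$. By Brenier (1991) and McCann (1997), there is a convex $\phi$ such that $\nabla\phi(z)\sim N_p(0,I)$ and $f=\varphi(\nabla\phi)\,|\nabla^2\phi|$ almost everywhere. Here $\nabla^2\phi$ is the Alexandrov Hessian, and $\phi$ is finite everywhere because $f>0$. Thus
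$$E\log|\nabla^2\phi(z)|=\tfrac p2\log(2\pi e)-h(z).$$

The Alexandrov Hessian is dominated by the distributional Hessian. Integration by parts against each normal component therefore gives
$$E\,\mathrm{tr}\{A\nabla^2\phi(z)\}\le E\,z^T\nabla\phi(z)\le p.$$
The cutoff in this integration can be removed because $\nabla\phi$ is square integrable under each component. The last step is the Cauchy–Schwarz inequality.

On the left we may replace $A$ by $E[A\mid z]$. Since $\log|PQ|\le\mathrm{tr}(PQ)-p$ for positive definite $P,Q$, we obtain $E\log|E[A\mid z]|+E\log|\nabla^2\phi(z)|\le0$. This is the claim. ∎

Suppose now that $A=A(\omega)$, that $\mathcal F$ denotes some data, and that $z\sim N_p(0,A)$ given $(\omega,\mathcal F,X)$. Bound $h(z\mid\mathcal F)$ from below by Lemma 3.3. Bound $h(z\mid\mathcal F,X)$ from above by the entropy of a normal law with the same covariance. The result is
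$$2\,\mathrm{MI}(X;z\mid\mathcal F)\ge E\log\frac{|E[A\mid\mathcal F]|}{|E[A\mid\mathcal F,X]|}-2E\log\frac{|E[A\mid\mathcal F]|}{|E[A\mid\mathcal F,z]|}.\tag{3.4}$$

**Proposition 3.4.** *There is a universal sequence $C_m\to4$, with $4\le C_m\le12$, such that $g\le C_m\mathcal I/m$ for every prior on normal laws with $\Sigma\preceq I$.*

*Proof.* Put $\varepsilon=\{\log(3m)/m\}^{1/3}$. By Proposition 3.2, it suffices to treat $m$ so large that $\varepsilon<1/9$. We may assume $g>4\mathcal I/m$.

For $2\le t\le m$, let $z_t$ be $y_{n+t}$ plus independent $N_p(0,\varepsilon I)$ noise. Put $\mathcal F_t=(Y,y_{n+1},z_2,\dots,z_t)$ and
$$g_t=p\{\rho_\pi(\mathcal F_t)-\rho_\pi(Y,X)\},\qquad i_t=\mathrm{MI}(X;z_{t+1}\mid\mathcal F_t).$$
Proposition 3.2 with one extra observation gives $12\mathcal I\ge g_1\ge\dots\ge g_m\ge g>0$. Hence $g_1/g_m\le3m$. By the chain rule and (3.2), $\sum_{t=1}^{m-1}i_t\le\mathcal I$.

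Apply (3.4) to $A=\Sigma+\varepsilon I$, whose eigenvalues lie in $[\varepsilon,1+\varepsilon]$. Each expectation in (3.4) is an expected entropy loss between nested conditional means. Their expected squared distances are at least $g_t$ and exactly $g_t-g_{t+1}$, respectively. By (2.1),
$$4(1+\varepsilon)^2i_t\ge g_t-8\varepsilon^{-2}(g_t-g_{t+1}).$$
Since $i_t\ge0$, $g_t\ge g$ and $1-u\le-\log u$, this implies
$$\frac{4(1+\varepsilon)^2i_t}{g}\ge1-8\varepsilon^{-2}\log\frac{g_t}{g_{t+1}}.$$
Summing over $t$ gives
$$\frac{4(1+\varepsilon)^2\mathcal I}{g}\ge m-1-8\varepsilon^{-2}\log(3m)\ge m(1-9\varepsilon).$$
Take $C_m=\min\{12,\,4(1+\varepsilon)^2/(1-9\varepsilon)\}$. ∎

### 3.4 The information in the factors

**Lemma 3.5.** *Assume (A1). Uniformly over priors on $\Theta_W$, $\mathcal I\le n\psi/2+o(n)$. If $c<\infty$, then $\mathcal I=O(n)$ uniformly over priors on $\Theta_S$.*

*Proof.* Let $\Pi=\Pi(Y)$ be an $n\times n$ orthogonal projection of rank $k$, to be chosen below. Put
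$$\Phi_1=\frac{E_\omega X\Pi X^T}{k},\qquad\Phi_0=\frac{E_\omega X(I-\Pi)X^T}{n-k},$$
omitting $\Phi_0$ if $k=n$. The columns of $X-\Sigma_{21}\Sigma^{-1}Y$ are i.i.d. $N_q(0,\Phi)$ and independent of $Y$. Hence $\Phi\preceq\Phi_j\preceq n\kappa I$.

On $\Theta_W$ we have $\Phi\succeq e^{-\ell}\Sigma_{22}$. On $\Theta_S$ we have
$$\Phi^{-1}=\Sigma_{22}^{-1}+B^T\Sigma_{11.2}^{-1}B\preceq(\kappa+\kappa^3p)I.\tag{3.5}$$
In both cases the eigenvalues of $\Phi_j$ lie in $[n^{-2},n^2]$ for large $n$.

In an orthonormal basis of $\mathbb R^n$ adapted to $\Pi$, let $Q$ make the columns of $X$ independent centered normal vectors. Give the first $k$ columns covariance $\Phi_1$ and the others covariance $\Phi_0$. Round both matrices to an $n^{-3}$-net of the above range. The net has $n^{O(1)}$ points, and by (2.1) rounding changes $E_\omega\log Q$ by $o(1)$. So (3.3) gives
$$\mathcal I\le\sup_\omega\Big\{\frac k2\log|\Phi^{-1}\Phi_1|+\frac{n-k}2\log|\Phi^{-1}\Phi_0|\Big\}+O(\log n).\tag{3.6}$$

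*Case (W).* Let $\Pi$ project onto the row space of $Y$, so that $k=\min(n,p)$. Then $\Phi_0=\Phi$ and $\Phi_1=\Phi+(n/k)(\Sigma_{22}-\Phi)$. The eigenvalues of $\Phi^{-1}\Sigma_{22}$ are $e^{\ell_j}$, with $\ell_j\ge0$ and $\sum_j\ell_j\le\ell$. The expression in braces in (3.6) equals
$$\frac k2\sum_{j=1}^q\log\Big\{1+\frac nk(e^{\ell_j}-1)\Big\}.$$
Each summand is increasing and concave in $\ell_j$, because $n\ge k$. The maximum is therefore at $\ell_j=\ell/q$, where it equals $n\psi/2+o(n)$.

*Case (S).* Let $\Pi$ project onto the $q$ leading right singular vectors of $Y=BX+\mathcal E$, where $\mathcal E=(\epsilon_1,\dots,\epsilon_n)$. Since $BX$ has rank at most $q$, we have $\|Y(I-\Pi)\|_{\rm op}\le\|\mathcal E\|_{\rm op}$. Thus $\|BX(I-\Pi)\|^2\le4q\|\mathcal E\|_{\rm op}^2$. By the identity in (3.5),
$$(n-q)\,\mathrm{tr}(\Phi^{-1}\Phi_0)\le nq+4\kappa q\,E\|\mathcal E\|_{\rm op}^2=O(n).$$
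The two terms in braces in (3.6) are therefore $O(\log n)$ and $O(n)$. ∎

**Upper bound in Theorem 2.1.** Equation (3.1), Proposition 3.4 and Lemma 3.5 give, uniformly in $m\ge1$,
$$V_m(\Theta_W)\le C_m\{\psi/2+o(1)\}\frac n{pm}.\tag{3.7}$$
Since $C_m\to4$, the upper bound follows. ∎

**Upper bound in Theorem 2.2.** Use entropy loss and put $g_t=p\{\rho_\pi(Y_t)-\rho_\pi(Y,X)\}$ for $0\le t\le m$. Inequality (3.4) with $A=\Sigma$ gives
$$2\,\mathrm{MI}(X;y_{n+t+1}\mid Y_t)\ge g_t-2(g_t-g_{t+1}).$$
Summing over $0\le t<m$ and using $g_t\ge g_m$ yields $(m+2)g_m\le2\mathcal I+2g_0$. By Lemma 3.5 and (3.1), it remains to show $g_0=O(p)$.

For $D=I+YY^T/n$ we have $g_0\le\sup_\omega E_\omega L(D,\Sigma)$. Jensen's inequality gives $E\log|D|-\log|\Sigma|\le p\log(1+\kappa)$, and clearly $\mathrm{tr}(D^{-1}\Sigma_{11.2})\le p$.

For the remaining part of $\mathrm{tr}(D^{-1}\Sigma)$, standardize the factors so that $\Sigma_{22}=I$. From $B=(Y-\mathcal E)X^T(XX^T)^{-1}$ and $\|D^{-1/2}Y\|_{\rm op}^2\le n$ we get
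$$E\|D^{-1/2}B\|^2\le2(n+p)\,E\,\mathrm{tr}(XX^T)^{-1}=\frac{2(n+p)q}{n-q-1}=O(1).\qquad∎$$

## 4 Construction of extremal models

Assume (A1) and (A2). We construct a finite family whose true member can be identified from $(Y,X)$, while $Y_m$ says almost nothing about one block of $\Sigma$.

### 4.1 Setting

- Let $F$ be the limiting spectral law of $G^TG/p$, where $G$ is a $p\times n$ standard normal matrix. It is a Marchenko–Pastur law, or the point mass at 1 if $c=\infty$. In either case $F((0,\infty))=c_1$. Fix $s,\tau>0$ and put
$$\alpha=\int\frac t{t+\tau}\,dF(t)\in(0,1),\qquad\Delta=q\int\log\Big(1+\frac s\alpha\cdot\frac t{t+\tau}\Big)dF(t).$$
As $\tau\downarrow0$, dominated convergence gives
$$\alpha\to c_1,\qquad\Delta\to qc_1\log(1+s/c_1).\tag{4.1}$$

- Fix $0<\nu<\Delta$ and put
$$r=2\lceil nm^{-1/4}\rceil,\qquad d=p-r,\qquad a=\Big(\frac{2\nu n}{mr}\Big)^{1/2}.$$
Then $d/n\to c$, $a\to0$, $na^2/r\to0$ and $a^2r\to\infty$.

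- The parameter is $\theta=(U,\Gamma)$. Under its prior $\mu$ the two components are independent. The matrix $U$ is $\mathrm{diag}(I_{r/2},-I_{r/2})$ conjugated by a Haar element of $SO(r)$. The $d\times q$ matrix $\Gamma$ has density proportional to
$$|I+\Gamma^T\Gamma|^{-n/2}\exp(-\tau d\|\Gamma\|^2/2).\tag{4.2}$$

- Given $\theta$, take independent $w\sim N_r(0,I+aU)$, $z\sim N_d(0,(I+\Gamma\Gamma^T)^{-1})$ and $\xi\sim N_q(0,I)$. Let $\omega(\theta)$ be the law of
$$y=\begin{pmatrix}(1+a)^{-1/2}w\\ z\end{pmatrix},\qquad x=\frac{\sqrt{s/\alpha}\;\Gamma^Tz+\xi}{\sqrt{1+s}}.$$
Then $\Sigma\preceq I$. The block $w$ will carry the loss, and the block $z$ will carry the information in the factors.

- For data $D$, put $\iota(D)=\log\{p_\theta(D)/p_\mu(D)\}$, where $p_\mu$ is the marginal density. Probabilities refer to the joint law of $\theta\sim\mu$ and the data unless stated otherwise.

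### 4.2 Approximation of the likelihood ratios

**Lemma 4.1.**

(i) *In probability, $\Sigma_{22}\to I$, $\ell(\omega)\to q\log(1+s)$ and $\lambda_{\min}(\Sigma)\to1-\alpha$.*

(ii) *There are constants $b_n\ge0$ such that*
$$\iota(Y,X)=b_n+n\Delta/2+o_P(n),\qquad\iota(Y_m)\le b_n+n\nu/2+o_P(n).$$

(iii) $E\|E_\mu[U\mid Y_m]\|^2=o(r)$.

*Proof.* Let $W$ and $Z$ collect the first $n$ copies of $w$ and $z$.

(i) The matrix $Z^TZ$ is dominated by a standard Wishart matrix and differs from it by rank at most $q$. Hence the spectral law of $Z^TZ/d$ tends to $F$ in probability. Its first moment has expectation at most one, so integrals of continuous functions of logarithmic growth converge as well.

The determinant in (4.2) cancels the one in the likelihood. Given $Z$, the columns of $\Gamma$ are therefore i.i.d. $N_d(0,(ZZ^T+\tau dI)^{-1})$. Thus the rows of $\Gamma^TZ$ are i.i.d. $N_n(0,H)$, where
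$$H=Z^T(ZZ^T+\tau dI)^{-1}Z.$$
The eigenvalues of $H$ are $t/(t+\tau)$, with $t$ running over those of $Z^TZ/d$. By Chebyshev's inequality, $n^{-1}\Gamma^TZZ^T\Gamma\to\alpha I$.

Given $\Gamma$, the same matrix is a sample covariance matrix with population value $\Xi=I-(I+\Gamma^T\Gamma)^{-1}\preceq I$. Hence $\Xi\to\alpha I$. Now (i) follows from
$$\Sigma_{22}=\frac{I+s\Xi/\alpha}{1+s},\qquad\Phi=\frac I{1+s},\qquad\lambda_{\min}(\Sigma)=\min\Big\{\frac{1-a}{1+a},\,1-\|\Xi\|_{\rm op}\Big\}.$$

(ii) By independence, $\iota(Y)=\iota(W)+\iota(Z)$. Up to a nonrandom constant, Gaussian integration gives
$$\iota(Z)=\frac n2\log|I+\Gamma^T\Gamma|-\frac12\|\Gamma^TZ\|^2+\frac q2\log\Big|I+\frac{Z^TZ}{\tau d}\Big|.$$
By the proof of (i), each term divided by $n$ tends to a constant in probability.

The gradient of $\iota(W)$ in $W$ is $\{E[(I+aU)^{-1}\mid W]-(I+aU)^{-1}\}W$. The matrix in braces has operator norm $O(a)$. The Gaussian Poincaré inequality gives
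$$\mathrm{Var}(\iota(W)\mid U)=O(a^2rn)=O(n^2/m)=o(n^2).$$
By rotation invariance, $E[\iota(W)\mid U]$ does not depend on $U$. Hence $\iota(Y)=b_n+o_P(n)$ for some constants $b_n$. Since $P(\iota(Y)<-t)\le e^{-t}$, we may take $b_n\ge0$.

Given $Y$ alone, the rows of $\sqrt{1+s}\,X$ are i.i.d. $N_n(0,I+sH/\alpha)$. Given $(\theta,Y)$, they are independent normal vectors with covariance $I$. Therefore
$$\iota(Y,X)-\iota(Y)=\frac q2\log|I+sH/\alpha|+O_P(\sqrt n)=\frac{n\Delta}2+o_P(n).$$
The $O_P(\sqrt n)$ term is half the difference of two $\chi^2_{nq}$ variables.

For the extra observations, write
$$\iota(Y_m)-\iota(Y)=\sum_{i>n}\log\frac{p_\theta(w_i)}{\varphi(w_i)}+\sum_{i>n}\log\frac{p_\theta(z_i)}{\varphi(z_i)}+\log\frac{\prod_{i>n}\varphi(w_i)\varphi(z_i)}{p_\mu((w_i,z_i)_{i>n}\mid Y)}.$$
The first sum has mean $-\frac{mr}4\log(1-a^2)=n\nu/2+o(n)$ and variance $ma^2r/2=\nu n$. The second is at most $\frac m2\log|I+\Gamma^T\Gamma|=O_P(m)$. The exponential of the last term has mean one, so that term is bounded above in probability. This proves (ii).

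(iii) Concentration on $SO(r)$ gives $\log Ee^{f-Ef}\le CL^2/r$ for an $L$-Lipschitz $f$ and $r\ge3$, with $C$ universal (Meckes (2019), Chapter 5). The variable $\langle A,U\rangle$ has mean zero and is $2\|A\|$-Lipschitz in the Haar rotation. Hence $\log Ee^{\langle A,U\rangle}\le C_0\|A\|^2/r$ for a universal $C_0$.

Put $\bar U=E_\mu[U\mid Y_m]$. Apply the Donsker–Varadhan inequality to $r\langle\bar U,U\rangle/(2C_0)$, comparing the law of $(U,Y_m)$ with the product of its marginals. This gives
$$E\|\bar U\|^2\le\frac{4C_0}r\,\mathrm{MI}(U;Y_m).$$
Only the $w_i$ depend on $U$. Comparing their law with the standard normal law gives $\mathrm{MI}(U;Y_m)\le-\frac{(n+m)r}4\log(1-a^2)$. Thus $E\|\bar U\|^2=O(na^2)=o(r)$. ∎

### 4.3 Selection of a finite family

We now use Shannon's random coding and the soft-covering argument of Han and Verdú (1993). The resulting abrupt change in estimation error is familiar for Gaussian channels (Merhav, Guo and Shamai (2010)).

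**Lemma 4.2.** *Let $\Theta$ be a class with $P(\omega(\theta)\in\Theta)\to1$. There are finite sets $\mathcal C\subset\{\theta:\omega(\theta)\in\Theta\}$ and $\mathcal C$-valued rules $\hat\theta(Y,X)$ such that, for the uniform prior $\pi$ on $\mathcal C$,*
$$\max_{\theta\in\mathcal C}P_\theta(\hat\theta\ne\theta)\to0,\qquad E\|E_\pi[U\mid Y_m]\|^2=o(r).$$

*Proof.* Put $M=\lceil\exp\{b_n+n(\nu+\Delta)/4\}\rceil$. By Lemma 4.1(ii), there is $\eta\to0$ such that
$$P\{\iota(Y,X)\le\log(M/\eta)\}\le\eta,\qquad P\{\iota(Y_m)>\log(\eta M)\}\le\eta.$$
Draw $\theta_1,\dots,\theta_M$ independently from $\mu$, and put $L_j=p_{\theta_j}/p_\mu$.

Select $\theta_j$ if $j$ is the only index with $L_j(Y,X)>M/\eta$. On average over the draw, the true index fails this test with probability at most $\eta$. By Markov's inequality, each other index passes with probability at most $\eta/M$. The expected average error probability is thus at most $2\eta$.

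Put $u=U/\sqrt r$, so that $\|u\|=1$. For the uniform prior $\pi'$ on the drawn points,
$$E\|E_{\pi'}[u\mid Y_m]\|=\int\Big\|\frac1M\sum_ju(\theta_j)L_j(Y_m)\Big\|\,p_\mu(Y_m)\,dY_m.\tag{4.3}$$
Split $L_j=L_j'+L_j''$, where $L_j'=L_j1\{L_j\le\eta M\}$. For fixed $Y_m$, the total variance of $M^{-1}\sum_ju(\theta_j)L_j'$ over the draw is at most $\eta$. Also $\int EL_j''\,p_\mu\le\eta$. The mean of (4.3) over the draw is therefore at most
$$E\|E_\mu[u\mid Y_m]\|+\sqrt\eta+2\eta,$$
which tends to zero by Lemma 4.1(iii).

Fix a draw for which (4.3), the average error probability and the fraction of points with $\omega(\theta_j)\notin\Theta$ all tend to zero. Delete those points, and also the points whose error probability exceeds the square root of the average. Let $\mathcal C$ consist of the rest. When no point of $\mathcal C$ is selected, let $\hat\theta$ be a fixed point of $\mathcal C$.

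The deletion changes the prior by $o(1)$ in total variation. Since
$$E\|E[u\mid Y_m]\|=\sup_{\|f\|\le1}E\langle u,f(Y_m)\rangle,$$
this quantity still tends to zero. So does the second moment, because $\|u\|=1$. ∎

### 4.4 Completion of the proofs

Two covariance matrices in the family have squared distance at most $4a^2r+4q=O(n/m)$. Hence the estimator $\delta=\Sigma(\hat\theta)$ satisfies
$$\max_{\mathcal C}R(\omega,\delta)=o\Big(\frac n{pm}\Big).\tag{4.4}$$
On the other hand, the first $r\times r$ block alone gives, under squared loss,
$$\rho_\pi(Y_m)\ge\frac{a^2}{p(1+a)^2}\big\{r-E\|E_\pi[U\mid Y_m]\|^2\big\}=\{2\nu+o(1)\}\frac n{pm}.\tag{4.5}$$

**Lower bound in Theorem 2.1.** If $s<e^{\ell/q}-1$, Lemma 4.1(i) allows $\Theta=\Theta_W$ in Lemma 4.2. By (3.1), (4.4) and (4.5),
$$\liminf\frac{pm}nV_m(\Theta_W)\ge2\nu.$$
By (4.1), $\nu$ can be taken arbitrarily close to $\psi$. A diagonal choice of $(s,\tau,\nu)$ gives the asserted finite subsets. The matching upper bound on their factor-free minimax risk follows from (2.2), (3.7) and (4.4). ∎

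**Lower bound in Theorem 2.2.** Take $\tau$ large and $s$ small, so that $(1-\alpha)(1+s)^{-q}>\kappa^{-1}$. Since $\Sigma_{11.2}\succeq e^{-\ell(\omega)}\Sigma$, Lemma 4.1(i) allows $\Theta=\Theta_S$. All covariance matrices in the family, and all their averages, have eigenvalues in $[\kappa^{-1},1]$. Then (2.1), (3.1), (4.4) and (4.5) give $V_m^E(\Theta_S)\ge\{\nu+o(1)\}n/(pm)$. ∎

**Proof of Corollary 2.3.** Both values are nonnegative by (3.1) and nonincreasing in $m$. Sufficiency follows from (3.7) and Theorem 2.2.

For necessity, suppose that $m$ is bounded along a subsequence on which $V_m\to0$. Choose $m'$ satisfying (A2) and growing so slowly that $m'V_m\to0$. Then $m'V_{m'}\to0$, contrary to Theorem 2.1. For $V_m^E$ use Theorem 2.2 in the same way. ∎

## 5 Concluding remarks

### 5.1 Discussion

- **Strong factors under squared loss.** Entropy loss cannot be replaced by squared loss in Theorem 2.2. Take $\Sigma_{22}=I$, $\Sigma_{11.2}=I$ and a single nonzero loading $b>0$, with $b^2$ equal to $(\kappa-1)p$ or $(\kappa-1)p(1-n^{-1/2})$. For $m\le n$ the two laws of $Y_m$ have bounded Kullback–Leibler divergence, so the factor-free minimax risk is of order $p/n\asymp1$. Regression on $X$ distinguishes the two values with probability tending to one, giving risk $o(1)$.
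- **Computation.** The estimator $\delta_0$ is obtained from a minimax theorem. We do not claim that it can be computed efficiently.
- **Extremal families.** They are randomly selected and have weak factors, also in Theorem 2.2. They show that (2.2) cannot be improved uniformly over structures. For a particular structure the factors may be worth much less.
- **Non-normal data.** Theorem 2.4 does not identify the best constant. Condition (2.3) excludes the chi-squared design in Ikeda and Kubokawa's simulations.

### 5.2 Conclusion

- On $\Theta_W$, under (A1) and (A2), every estimator using factors is matched by a factor-free estimator with $m$ more observations, up to $\{2\psi+o(1)\}n/(pm)$. This covers Ikeda and Kubokawa's weighted estimators with either target, and every possible refinement of them. The constant $2\psi$ cannot be lowered.
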